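\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\ind}[1]{{\mathbf I}\left\{#1\right\}}
\newcommand{\En}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\one}{{\mathbf 1}}

\title{Does optimal interpolation need a bandwidth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how fast kernel interpolation of noisy data can converge when the kernels may not depend on the sample size. Two kernels suffice for a polynomial rate, one does not, and no finite number attains the minimax rate. We find the exact rate for every number $m\ge 2$ of kernels.
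\end{abstract}

\section{Introduction}

This paper asks what a singular-kernel interpolant loses when its bandwidth is taken away. The answer depends, through an explicit formula, on how many kernels one is allowed to keep.

The question comes from a contrast between two estimators. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\reals^d\times\reals$ with regression function $f$ and noise variance $\sigma^2$. The Nadaraya--Watson estimator with kernel $K\ge 0$ is
\begin{align}
\label{eq:NW}
f_n(x)=\frac{\sum_{i=1}^n K(x,X_i)Y_i}{\sum_{i=1}^n K(x,X_i)},
\end{align}
and a singularity of $K$ on the diagonal makes it pass through the data. The Hilbert kernel $K(x,z)=\norm{x-z}^{-d}$ of \citet{devroye1998} has nothing to tune, and its mean squared error is asymptotically $\sigma^2/\log n$ \citep{mitra2021}. The kernel $\norm{x-z}^{-a}\ind{\norm{x-z}\le h}$ of \citet{belkin2019}, with $0<a<d/2$, attains the minimax rate $n^{-2\beta/(2\beta+d)}$ for H\"older smoothness $\beta\in(0,2]$, but it has to be rescaled as $n$ grows. Could a better designed singularity do the work of the bandwidth?

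With a single kernel, it can gain a factor of two and no more. We show that the best asymptotic risk of \eqref{eq:NW} at a point, over all nonnegative kernels that do not depend on $n$, is
\[
\frac{\sigma^2}{2\log n}.
\]

A second kernel changes the picture. Our main result is that the best pointwise risk achievable with $m\ge2$ fixed kernels is of order $n^{-\rho_m}$, where $\rho_m$ is the unique root in $(0,1)$ of
\begin{align}
\label{eq:rho}
(1-\rho)^m=\left(\frac{d\rho}{2\beta}\right)^{m-1}.
\end{align}
These exponents increase to $2\beta/(2\beta+d)$ and never reach it. For Lipschitz functions of one variable, two kernels give $n^{-1/2}$, against the minimax rate $n^{-2/3}$. The upper bound is attained by an interpolating rule that selects one of $m$ Nadaraya--Watson estimators at each point, looking neither at $n$ nor at the responses. The lower bound holds for arbitrary real-valued kernels and for every way of combining the $m$ kernel sums, including nonlinear ways that use $n$ and the entire design.

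\paragraph{Prior work}

Interpolation by singular weights is due to \citet{shepard1968}. \citet{devroye1998} proved that the Hilbert kernel is consistent. \citet{mitra2021} computed its asymptotic risk and showed that smooth changes of coordinates leave this risk unchanged. As far as we know, theirs is the best previous guarantee for a kernel without a bandwidth. \citet{barzilai2025} showed that the other powers $\norm{x-z}^{-a}$, $a\neq d$, are inconsistent, and described how they overfit. The Hilbert kernel has also been used to explain how an attention layer with fixed weights can improve with the length of its context \citep{abedsoltan2024}.

Polynomial rates for interpolating rules were obtained by \citet{belkin2018} and \citet{belkin2019}. \citet{chhor2022} extended the minimax rate to all smoothness levels and made it adaptive. Each of these methods has a bandwidth, or a number of neighbors, that varies with $n$. There are lower bounds for minimum-norm kernel interpolation \citep{rakhlin2019,li2023} and for the adversarial risk of interpolants \citep{peng2026}, but they concern a different estimator or a different loss. Work on sketched regression \citep{yang2017} lets the sketch depend on $n$. In our problem the whole difficulty is that the same kernels must serve many sample sizes.

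\section{Main Results}

Throughout, $\beta\in(0,2]$ and $L>0$ are fixed, $\norm{\cdot}$ is the Euclidean norm, $Q=[0,1]^d$, and $x^{(1)}$ is the first coordinate of $x$.

\begin{definition}
The class $\Sigma(\beta,L)$ is the set of functions $f:\reals^d\to[-L,L]$ such that, for all $x,z$,
\begin{itemize}
\item $|f(z)-f(x)|\le L\norm{z-x}^\beta$, when $\beta\le 1$;
\item $f$ is differentiable and $|f(z)-f(x)-\inner{\nabla f(x),z-x}|\le L\norm{z-x}^\beta$, when $\beta>1$.
\end{itemize}
\end{definition}

In the second case, taking $\norm{z-x}=1$ shows that $\norm{\nabla f}\le 3L$. Two assumptions are in force in all statements.
\begin{itemize}
\item[(A1)] $Y=f(X)+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.
\item[(A2)] The law $P$ of $X$ has a continuous density $p\le p_{\max}$, and $p\ge p_{\min}>0$ within distance $1$ of $Q$. If $\beta>1$, then also $|p(z)-p(x)|\le L_p\norm{z-x}^{\beta-1}$ for all $x,z$.
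\end{itemize}
The pointwise and integrated risks of an estimator $f_n$ are
\[
R_n(x)=\sup_{f\in\Sigma(\beta,L)}\En(f_n(x)-f(x))^2,\qquad
\bar R_n=\sup_{f\in\Sigma(\beta,L)}\En\int_Q(f_n(x)-f(x))^2dx .
\]
A \emph{kernel} is any Borel function $K:\reals^d\times\reals^d\to\reals$ that does not depend on $n$. Its values on the diagonal play no role. In \eqref{eq:NW} we put $f_n(X_i)=Y_i$, and elsewhere $f_n(x)=0$ if the denominator vanishes. We say that $f_n$ \emph{interpolates} if, almost surely, $\lim_{x\to X_i}f_n(x)=Y_i$ for every $i$.

The first two theorems concern a single kernel.

\begin{theorem}
\label{thm:one_lower}
For every nonnegative kernel and every $x\in Q$, the estimator \eqref{eq:NW} satisfies
\[
\limsup_{n\to\infty}R_n(x)\log n\ge\frac{\sigma^2}{2}
\qquad\text{and}\qquad
\sum_{n=1}^\infty\frac{\bar R_n}{n}=\infty .
\]
\end{theorem}

\begin{theorem}
\label{thm:one_upper}
Let $H(\ell)=\ell^{-1/2}\log\ell$ and
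\[
K(x,z)=\norm{x-z}^{-d}\,H\big(2+\log\norm{x-z}^{-d}\big)\,\ind{\norm{x-z}\le1}.
\]
Then the estimator \eqref{eq:NW} interpolates, and
\[
\sup_{x\in Q}R_n(x)\le(1+o(1))\frac{\sigma^2}{2\log n}.
\]
\end{theorem}

To treat several kernels, we restrict only the way in which the responses are read.

\begin{definition}
A sequence $(f_n)$ is an \emph{$m$-kernel estimator} if there are kernels $K_1,\ldots,K_m$ and Borel functions $\Psi_n$ such that, for $x\notin\{X_1,\ldots,X_n\}$,
\[
f_n(x)=\Psi_n\Big(x,\,X_1,\ldots,X_n,\ \sum_{i=1}^nK_1(x,X_i)Y_i,\ \ldots,\ \sum_{i=1}^nK_m(x,X_i)Y_i\Big).
\]
\end{definition}

This covers any selection or combination of $m$ Nadaraya--Watson estimators based on $n$ and the design. It also covers moving least squares \citep{lancaster1981} of degree $r$ with a fixed weight function, for which $m=\binom{r+d}{d}$.

Let $m\ge2$ and $\rho=\rho_m$. Equation \eqref{eq:rho} can be written as
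\begin{align}
\label{eq:W}
W^{m-1}(1-\rho)=1,\qquad\text{where}\quad W=\frac{2\beta(1-\rho)}{d\rho}.
\end{align}
Hence $W>1$, which means that $\rho_m<2\beta/(2\beta+d)$. It follows in turn that $W\to1$ and $\rho_m\to2\beta/(2\beta+d)$ as $m\to\infty$. Put
\[
h_j=h_j(x)=\exp\big\{-W^{\,j+x^{(1)}}/d\big\}\quad(j\in\mathbb Z),\qquad a=\frac{2d}{W^{-m}-W^{-2m}}.
\]
For $k=1,\ldots,m$, let $K_k(x,z)=0$ if $\norm{x-z}\ge1$, and
\begin{align}
\label{eq:kernels}
K_k(x,z)=\max\big\{h_j^{-a}:\ j\equiv k \ (\mathrm{mod}\ m),\ \ h_j\ge\norm{x-z}\big\}\qquad\text{if }0<\norm{x-z}<1 .
\end{align}
Thus $K_k$ is the power kernel $\norm{x-z}^{-a}$ with the distance rounded up to one of $m$ interleaved grids. The \emph{switching estimator} evaluates \eqref{eq:NW} at $x$ with the kernel $K_k$ for which $\max_iK_k(x,X_i)$ is smallest.

\begin{theorem}
\label{thm:many_upper}
For $m\ge2$, the switching estimator is an interpolating $m$-kernel estimator. For all $n\ge 2$,
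\[
\sup_{x\in Q}R_n(x)\le Cn^{-\rho_m}\qquad\text{and}\qquad\bar R_n\le C\,\frac{n^{-\rho_m}}{\log n},
\]
with $C$ independent of $n$.
\end{theorem}

\begin{theorem}
\label{thm:many_lower}
Let $m\ge2$. There is $c>0$, depending only on $m,d,\beta,L,\sigma,p_{\max}$, such that for every $m$-kernel estimator, every $x\in Q$, and every power of two $N\ge16m$,
\[
\max_{N\le n\le N^{W^m}}n^{\rho_m}R_n(x)\ge c\qquad\text{and}\qquad
\max_{N\le n\le N^{W^m}}n^{\rho_m}(\log n)\,\bar R_n\ge c .
\]
For a $1$-kernel estimator, neither $R_n(x)$ nor $\bar R_n$ is $O(n^{-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

Since $c$ does not depend on the kernels, it does not help to design them with knowledge of $P$ and of the range $[N,N^{W^m}]$. The lower bound does not assume interpolation, so interpolation costs nothing in rate among $m$-kernel estimators with $m\ge2$.

\section{Visualization}

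Take $d=\beta=1$, so that $\rho_2=1/2$, $\rho_3\approx0.568$ and $\rho_4\approx0.596$. Figure~\ref{fig:stairs} shows the kernels \eqref{eq:kernels} for $m=2$, where $W=2$. Each kernel essentially averages the responses over the flat step that contains the nearest neighbor of $x$. As the sample grows, a first point eventually lands on the next step and takes almost all the weight. That kernel is then noisy until its new step has filled up, and the other kernel is used in the meantime. Interleaved geometric sequences play a similar role in scheduling with an unknown deadline \citep{bernstein2002}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.28cm,y=0.24cm]
\draw[->] (0,0)--(38,0) node[right] {$s$};
\draw[->] (0,0)--(0,20) node[above] {$a^{-1}\log K_k$};
\foreach \s in {2,4,8,16,32} \draw (\s,0)--(\s,-0.4) node[below] {\small $\s$};
\foreach \s in {4,8,16} \draw (0,\s)--(-0.4,\s) node[left] {\small $\s$};
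\draw[dotted] (0,0)--(36,18) node[right] {\small $s/2$};
\draw[gray] (0,0)--(36,12) node[right] {\small $s/3$};
\draw[dotted] (0,0)--(36,9) node[right] {\small $s/4$};
\draw[very thick,blue] (0.25,0.25)--(1,0.25)--(1,1)--(4,1)--(4,4)--(16,4)--(16,16)--(36,16);
\draw[very thick,red,dashed] (0.5,0.5)--(2,0.5)--(2,2)--(8,2)--(8,8)--(32,8)--(32,20);
\node[blue,above] at (21,16) {$K_2$};
\node[red,above] at (11,8) {$K_1$};
\end{tikzpicture}
\caption{The two kernels at $x=0$ as functions of $s=\log(1/|z|)$. The switching estimator uses the lower staircase at the nearest neighbor, which is typically at $s\approx\log n$. The line $s/3$ corresponds to the optimal bandwidth $n^{-1/3}$.}
\label{fig:stairs}
\end{figure}

The width of the selected window oscillates between about $n^{-1/2}$ and $n^{-1/4}$. At the first extreme the variance is of order $n^{-1/2}$, and at the second the squared bias is. The shift by $x^{(1)}$ in the definition of $h_j$ makes different points reach these extremes at different sample sizes. This is the source of the factor $1/\log n$ in the integrated risk.

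\section{Proofs}

We fix $x\in Q$ and often omit it from the notation. The letters $c$ and $C$ stand for positive constants, independent of $n$, whose values may change between occurrences.

\subsection{Bounding the Bias of One Kernel from Below}

Let $K\ge0$. Put $Z=K(x,X)$, $Z_i=K(x,X_i)$ and $w_i=Z_i/\sum_lZ_l$, with $0/0=0$. Define
\[
V_n=\En\sum_{i=1}^nw_i^2,\qquad B_n=\En\sum_{i=1}^nw_i\gamma(X_i),\qquad\text{where }\gamma(z)=1-\cos(z^{(1)}-x^{(1)}).
\]
The next lemma says that a small bias at sample size $n$ has to be paid for by variance at smaller sample sizes. It starts from a Laplace transform formula for $V_n$ that is classical; see \citet{fuchs2002}.

\begin{lemma}
\label{lem:one}
Suppose that $\Prob(Z>0)>0$, and that either $V_n\to0$ or $\sum_nV_n/n<\infty$. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,
\[
B_n\ge c\exp\Big\{-(1+\varepsilon)\sum_{k=1}^n\frac{V_k}{k}\Big\}.
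\]
\end{lemma}

\begin{proof}
The function $\psi(t)=1-\En e^{-tZ}$ is smooth, strictly increasing and concave on $(0,\infty)$, and $\psi(0+)=0$. Hence $\kappa(t)=t\psi'(t)/\psi(t)$ lies in $(0,1]$. The identities $S^{-1}=\int_0^\infty e^{-tS}dt$ and $S^{-2}=\int_0^\infty te^{-tS}dt$ give
\begin{align}
\label{eq:laplace}
V_n=n\int_0^\infty t|\psi''|(1-\psi)^{n-1}dt,\qquad
B_n=n\int_0^\infty\En\big[Z\gamma(X)e^{-tZ}\big](1-\psi)^{n-1}dt .
\end{align}
Summing the first formula,
\begin{align}
\label{eq:sumV}
\sum_{k=1}^N\frac{V_k}{k}=\int_0^\infty\frac{t|\psi''|}{\psi}\big(1-(1-\psi)^N\big)dt .
\end{align}
For large $n$, define $t_n\le1$ by $\psi(t_n)=1/n$. Then $t_n\downarrow0$, and $(1-\psi)^{n-1}\ge1/e$ on $(0,t_n]$. Since $\gamma(X)>0$ almost surely,
\begin{align}
\label{eq:Bn}
B_n\ge e^{-1}\En\big[Z\gamma(X)e^{-Z}\big]\,\frac{t_n}{\psi(t_n)}=c\exp\Big\{-\int_{t_n}^1(1-\kappa)\frac{dt}{t}\Big\}.
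\end{align}

We claim that $\kappa(t)\to1$ as $t\to0$. Let $G(t)=\int_0^ts|\psi''(s)|ds$, which equals $(1-\kappa(t))\psi(t)$ by integration by parts. By \eqref{eq:laplace}, $V_n\ge nG(t_n)/e$. For $t\in[t_{n+1},t_n]$ it follows that $1-\kappa(t)\le(n+1)G(t_n)\le2eV_n$, which proves the claim if $V_n\to0$. If instead $\sum V_n/n<\infty$, then $t|\psi''|/\psi$ is integrable by \eqref{eq:sumV}, and $1-\kappa(t)\le\int_0^ts|\psi''(s)|\psi(s)^{-1}ds\to0$.

Differentiating $\kappa$ gives $t|\psi''|/\psi=\kappa(1-\kappa)/t-\kappa'$. Apply \eqref{eq:sumV} with $N=An$ for an integer $A\ge 1$, and keep only $t\in[t_n,1]$. As $V_k\le1$, we obtain
\[
\sum_{k=1}^n\frac{V_k}{k}+\log A\ge(1-e^{-A})\Big(\int_{t_n}^1\kappa(1-\kappa)\frac{dt}{t}-1\Big).
\]
Choose $A$ with $(1-e^{-A})^{-2}\le1+\varepsilon$. Since $\kappa\ge1-e^{-A}$ near zero, the integral in \eqref{eq:Bn} is at most $(1+\varepsilon)\sum_{k\le n}V_k/k+C$.
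\end{proof}

\subsection{Proofs of Theorems~\ref{thm:one_lower} and~\ref{thm:one_upper}}

\begin{proof}[Proof of Theorem~\ref{thm:one_lower}]
The functions $\frac L2\cos z^{(1)}$ and $\frac L2\sin z^{(1)}$ belong to $\Sigma(\beta,L)$. Let $r_n(x)$ be the average of the mean squared errors at $x$ for these two regression functions. Then $r_n(x)\le R_n(x)$ and $\int_Qr_n\le\bar R_n$. Taking real parts and using $\sum_lw_l\le1$,
\[
r_n(x)=\sigma^2V_n+\frac{L^2}{8}\,\En\Big|1-\sum_lw_le^{\mathrm i(X_l^{(1)}-x^{(1)})}\Big|^2\ge\sigma^2V_n+\frac{L^2}{8}B_n^2 .
\]
If $Z=0$ almost surely, then $r_n(x)=L^2/8$ for all $n$. So this case does not occur in either argument below.

Suppose that $\limsup R_n(x)\log n<\sigma^2/2$. Then $V_n\le\theta/\log n$ for some $\theta<1/2$ and all large $n$, so $\sum_{k\le n}V_k/k\le\theta\log\log n+C$. Lemma~\ref{lem:one} gives $B_n^2\ge c(\log n)^{-2\theta(1+\varepsilon)}$. For small $\varepsilon$ this implies $R_n(x)\log n\to\infty$, a contradiction.

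Suppose that $\sum\bar R_n/n<\infty$. Then $\sum r_n(x)/n<\infty$ for some $x\in Q$. At that point $\sum V_n/n<\infty$, so $B_n\ge c$ for large $n$ by Lemma~\ref{lem:one}. This makes $\sum r_n(x)/n$ diverge, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one_upper}]
The kernel tends to infinity at the diagonal and is bounded away from it, so $f_n$ interpolates. All estimates below are uniform in $x\in Q$ and $f\in\Sigma(\beta,L)$.

Put $u=\norm{X-x}^d$ and $u_i=\norm{X_i-x}^d$. The density of $u$ is bounded. At zero it tends to $\lambda=v_d\,p(x)$, where $v_d$ is the volume of the unit ball. Let $Z'=Z\,\ind{u\ge1/n}$, define $Z_i'$ likewise, and write $H_n=H(\log n)$. On $[2,\infty)$ we have $0<H<1$, and $\int_2^\ell H\sim2\ell H(\ell)$ as $\ell\to\infty$. Therefore
\[
Z'\le n,\qquad\En (Z')^2\le Cn,\qquad\mu_n:=\En Z'=(1+o(1))\,2\lambda H_n\log n .
\]
In particular $\mu_n^{-2}=o(1/\log n)$.

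Fix $\varepsilon\in(0,1)$. Let $s=(1-\varepsilon)n\mu_n$ and $\mathcal E=\{\sum_iZ_i'\ge s+n\}$. Chebyshev's inequality gives $\Prob(\mathcal E^c)=O(\mu_n^{-2})$. The mean squared error given the design never exceeds $\sigma^2+4L^2$, so $\mathcal E^c$ contributes $o(1/\log n)$. On $\mathcal E$ we have $\sum_{l\ne i}Z_l\ge s$, and hence $w_i\le Z_i/(Z_i+s)$, for every $i$. Also $|f(X_i)-f(x)|\le Cu_i^\nu$ with $\nu=\min(\beta,1)/d$. Writing $U=Z/(Z+s)$, we obtain
\[
R_n(x)\le\sigma^2n\,\En U^2+C\big(n\,\En[Uu^\nu]\big)^2+Cn\,\En[U^2u^{2\nu}]+o(1/\log n).
\]
The second term is $O(\mu_n^{-2})$, because $U\le Z/s$ and $\En[Zu^\nu]\le C$. The range $u\ge1/n$ contributes at most $Cn\,\En (Z')^2/s^2=O(\mu_n^{-2})$ to the first and third terms. The rest of the third term is $O(n^{-2\nu})$, and the range $u<1/(n\log^2n)$ contributes $O(1/\log^2n)$ to the first.

There remains the range $1/(n\log^2n)\le u<1/n$, on which $Z=(1+o(1))H_n/u$ uniformly. Its contribution to $n\,\En U^2$ is at most
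\[
(1+o(1))\,n\lambda\int_0^\infty\frac{du}{(1+su/H_n)^2}=(1+o(1))\frac{n\lambda H_n}{s}=\frac{1+o(1)}{2(1-\varepsilon)\log n}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many_upper}}

Write $\rho=\rho_m$ and $q_j=h_j^d$. By \eqref{eq:W} and the choice of $a$,
\begin{align}
\label{eq:scales}
q_{j-m}=q_{j-1}^{1-\rho},\qquad h_{j-m}^{2\beta}=q_j^\rho,\qquad(h_{j-m}/h_{j-2m})^a=q_j^2 .
\end{align}
Let $D=\min_i\norm{X_i-x}$ and $\mathcal A_j=\{h_j<D\le h_{j-1}\}$. Let $N_j$ be the number of design points in the closed ball $B(x,h_{j-m})$.

On $\mathcal A_j$, the $m$ kernels take the values $h_{j-1}^{-a},\ldots,h_{j-m}^{-a}$ at the nearest neighbor. The last is the smallest, so the selected kernel has $k\equiv j$. It equals $h_{j-m}^{-a}$ at all $N_j\ge1$ points of the ball, and it is at most $h_{j-2m}^{-a}$ at the other points. Its normalized weights therefore satisfy
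\begin{align}
\label{eq:weights}
\sum_iw_i^2\le\max_i w_i\le\frac1{N_j},\qquad\sum_iw_i\norm{X_i-x}^\beta\le q_j^{\rho/2}+nq_j^2\qquad\text{on }\mathcal A_j .
\end{align}
The selection depends only on $x$ and the design, so $f_n$ is an $m$-kernel estimator. As $x\to X_i$, the selected kernel at $X_i$ tends to infinity, because $h_{j-m}^{2\beta}<D^{d\rho}$ by \eqref{eq:scales}. At any other $X_l$ it is at most $\norm{X_l-x}^{-a}$. Hence $f_n$ interpolates.

Condition on all the distances $\norm{X_i-x}$. The weights are then fixed, and the $Y_i$ are independent with variances at most $\sigma^2+L^2$. If $\norm{X_i-x}=r<1$, the conditional mean of $Y_i$ is within $Cr^\beta$ of $f(x)$. This is immediate for $\beta\le1$. For $\beta>1$ it holds because the conditional mean of $X_i-x$ is
\[
r\int\omega\,\big(p(x+r\omega)-p(x)\big)\,d\omega\Big/\int p(x+r\omega)\,d\omega ,
\]
with integrals over the unit sphere, and this vector has norm at most $L_pr^\beta/p_{\min}$. The event $\{D>h_0\}$ has probability at most $e^{-cn}$. So \eqref{eq:weights} gives
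\[
R_n(x)\le Ce^{-cn}+C\sum_{j\ge1}\Big(\En\big[N_j^{-1}\ind{\mathcal A_j}\big]+q_j^\rho\big(1+(nq_j)^2\big)\Prob(\mathcal A_j)\Big).
\]

Let $\chi(y)=\min(y^\rho,y^{\rho-1})$. Since $\Prob(\mathcal A_j)\le e^{-cnq_j}$, the second summand is at most $Cn^{-\rho}\chi(nq_j)$. We bound the first summand in two ways. As $N_j$ is binomial and $1/N_j\le2/(N_j+1)$ on $\mathcal A_j$, it is at most
\[
\frac{2}{nP(B(x,h_{j-m}))}\le\frac{C}{nq_{j-1}^{1-\rho}}.
\]
Moreover, on $\mathcal A_j$ the quantity $1/N_j$ is at most the fraction of the $N_j$ points that lie in $B(x,h_{j-1})$. Conditioning on $N_j$ gives the second bound
\[
\frac{P(B(x,h_{j-1}))}{P(B(x,h_{j-m}))}\le Cq_{j-1}^\rho .
\]
The smaller of the two is at most $Cn^{-\rho}\chi(nq_{j-1})$. Altogether, uniformly in $x\in Q$,
\[
R_n(x)\le Ce^{-cn}+Cn^{-\rho}\sum_{j\ge0}\exp\Big\{-c\,\big|\log n-W^{\,j+x^{(1)}}\big|\Big\}.
\]
The sum is bounded, since the numbers $W^{j+x^{(1)}}$, $j\ge 0$, are at least $W-1$ apart. Its integral over $x\in Q$ equals
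\[
\int_1^\infty e^{-c|\log n-s|}\frac{ds}{s\log W}\le\frac{C}{\log n}.
\]
As $\bar R_n\le\int_QR_n(x)dx$, both bounds follow. \qed

\subsection{Extracting a Kernel from an Estimator}

Consider any $m$-kernel estimator, and let $\mathcal V$ be the linear span of $K_1(x,\cdot),\ldots,K_m(x,\cdot)$. We show that a small risk at one sample size forces $\mathcal V$ to contain a function that behaves like a smoothing kernel of a suitable width. In the next subsection, too many of these functions will turn out to be linearly independent. For now, $m\ge1$ and $\rho\in(0,1)$ are arbitrary, and constants depend only on $\rho,m,d,\beta,L,\sigma,p_{\max}$.

Fix a smooth $\varphi\ge0$ that vanishes outside $(-1,1)^d$ and satisfies $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)=1$. For $j\ge0$, put
\[
b_j=2^{-\rho j/(2\beta)},\qquad\varphi_{jk}(z)=\varphi(z/b_j-k),\qquad\phi_j=\sum_{k:\,\varphi_{jk}(x)>0}\varphi_{jk}.
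\]
The last sum has at most $2^d$ terms. We have $0\le\phi_j\le1$, $\phi_j(x)=1$, and $\int\phi_j^2\,dP\le Cb_j^d$.

For the sample size $n=2^t$, consider the random regression function
\[
f_\theta=c_0\,b_t^\beta\sum_{j=0}^t\sum_k\theta_{jk}\varphi_{jk}.
\]
Here $k$ runs over the finitely many indices for which $\varphi_{jk}$ is not identically zero on $Q$, and the $\theta_{jk}$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. The inner sum is a dilation by $b_j\le1$ of a function whose derivatives of order at most two are bounded by $C$. It therefore lies in $\Sigma(\beta,Cb_j^{-\beta})$. Since $\sum_{j\le t}(b_t/b_j)^\beta\le C$, we can fix $c_0>0$ so that $f_\theta\in\Sigma(\beta,L)$ for all $t$ and $\theta$. Define
\[
\eta_t=\eta_t(x)=n^\rho\,\En(f_n(x)-f_\theta(x))^2,
\]
where the expectation includes $\theta$. Then
\begin{align}
\label{eq:eta}
\eta_t(x)\le n^\rho R_n(x),\qquad\int_Q\eta_t(x)\,dx\le n^\rho\bar R_n .
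\end{align}
For a function $g$, write $\norm{g}_X^2=\sum_{i=1}^ng(X_i)^2$.

\begin{lemma}
\label{lem:vantrees}
Let $n=2^t$. There is $g\in\mathcal V$, depending on the design, such that
\[
\En\Big[n^\rho\norm{g}_X^2+\sum_{j=0}^t\Big(1-\sum_{i=1}^ng(X_i)\phi_j(X_i)\Big)^2\Big]\le C\eta_t .
\]
\end{lemma}

\begin{proof}
We use the van Trees inequality \citep{gill1995} in the following form. Let $\theta$ have the above prior, and suppose that one observes $A\theta+\sigma\zeta$, with $A$ a matrix and $\zeta$ an independent standard Gaussian vector. Then, for every $\Delta\neq0$, any estimator of $\inner{v,\theta}$ has Bayes quadratic risk at least
\[
\frac{\inner{v,\Delta}^2}{\sigma^{-2}\norm{A\Delta}^2+\pi^2\norm{\Delta}^2}.
\]

Condition on the design. Let $\Pi$ be the orthogonal projection of $\reals^n$ onto $\{(g(X_i))_{i\le n}:g\in\mathcal V\}$. The value $f_n(x)$ depends on the vector of responses only through its image under $\Pi$. In an orthonormal basis of the range of $\Pi$, this image is an observation of the stated form.

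Let $\Phi$ be the $n\times(t+1)$ matrix $(\phi_j(X_i))$. Given a nonzero $u\in\reals^{t+1}$, set $\Delta_{jk}=u_j/(c_0b_t^\beta)$ if $\varphi_{jk}(x)>0$, and $\Delta_{jk}=0$ otherwise. Then $f_\Delta=\sum_ju_j\phi_j$ and $\norm{\Delta}^2\le Cn^\rho\norm{u}^2$. The conditional Bayes risk at $x$ is therefore at least
\[
c\,\frac{\inner{\one,u}^2}{\inner{u,Mu}},\qquad\text{where }M=\Phi^\top\Pi\Phi+n^\rho I
\]
and $\one$ is the vector of ones. We now pass to linear weights by duality, as in \citet{donoho1994}. Take $u=M^{-1}\one$ and $w=\Pi\Phi u$. Then $\one-\Phi^\top w=n^\rho u$, and the last ratio equals
\[
\inner{u,Mu}=\norm{w}^2+n^{-\rho}\|\one-\Phi^\top w\|^2 .
\]
Choose $g\in\mathcal V$ with $g(X_i)=w_i$ for all $i$, and average over the design.
\end{proof}

The next lemma removes the dependence on the design. The kernels need not be integrable, so a small set has to be discarded.

\begin{lemma}
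\label{lem:extract}
Let $n=2^t\ge16m$ and $\eta_t<\infty$. There are a nonrandom $g_t\in\mathcal V$ and a Borel set $\Omega_t$ such that
\[
P(\Omega_t^c)\le\frac{8m}{n},\qquad\int_{\Omega_t}g_t^2\,dP\le C\eta_tn^{1-\rho},\qquad
\max_{0\le j\le t}\Big|\int_{\Omega_t}g_t\phi_j\,dP-1\Big|\le C\sqrt{\eta_t}.
\]
\end{lemma}

\begin{proof}
With the convention $0/0=0$, let
\[
\Lambda(z)=\sup_{g\in\mathcal V}\frac{g(z)^2}{g(z)^2+\norm{g}_X^2}.
\]
For an additional independent point $X_{n+1}$, the number $\Lambda(X_{n+1})$ is the last diagonal entry of the orthogonal projection onto $\{(g(X_i))_{i\le n+1}:g\in\mathcal V\}$. This projection has trace at most $m$. Exchangeability gives $\En\int\Lambda\,dP\le m/(n+1)$, a leave-one-out bound familiar from \citet{forster2002}.

Next, let $X_1',\ldots,X_n'$ be an independent copy of the design, and put
\[
\Gamma_j=\sup_{g\in\mathcal V}\frac{\big|\sum_i\big((g\phi_j)(X_i)-(g\phi_j)(X_i')\big)\big|}{\big(\norm{g}_X^2+\norm{g}_{X'}^2\big)^{1/2}}.
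\]
Swapping $X_i$ with $X_i'$ preserves the denominator. We may therefore insert independent random signs in the numerator without changing the law of $\Gamma_j$. Take a basis of $\mathcal V$, modulo functions vanishing at all $2n$ points, that is orthonormal for $\norm{g}_X^2+\norm{g}_{X'}^2$. The squared supremum is the sum of the squared numerators over this basis. Each of them has mean at most $2$ over the signs. Thus $\En\Gamma_j^2\le2m$.

By Markov's inequality, each of the following holds with probability at least $3/4$, where $g$ is the function from Lemma~\ref{lem:vantrees}:
\begin{gather}
\int\Lambda\,dP\le\frac{4m}{n},\qquad\qquad\sum_{j=0}^t\En\big[\Gamma_j^2\mid X_1,\ldots,X_n\big]\le8m(t+1),\notag\\
\label{eq:good}
n^\rho\norm{g}_X^2+\sum_{j=0}^t\Big(1-\sum_i(g\phi_j)(X_i)\Big)^2\le C\eta_t .
\end{gather}
Fix a design for which all three hold. Set $\Omega_t=\{\Lambda\le1/2\}$ and $g_t=ng/P(\Omega_t)$. Then $P(\Omega_t^c)\le8m/n\le1/2$. On $\Omega_t$ we have $g^2\le2\Lambda\norm{g}_X^2$, so
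\begin{align}
\label{eq:L2}
\int_{\Omega_t}g^2\,dP\le\frac{8m}{n}\norm{g}_X^2 .
\end{align}
Together with \eqref{eq:good}, this proves the second assertion.

Let $\En^*$ denote expectation over $X_1',\ldots,X_n'$ conditioned to lie in $\Omega_t$. The conditioning event has probability at least $(1-8m/n)^n\ge e^{-16m}$. Hence $\En^*\Gamma_j^2\le C(t+1)$ for $j\le t$. Also $\En^*\norm{g}_{X'}^2\le16m\norm{g}_X^2$ by \eqref{eq:L2}, and $\En^*\sum_i(g\phi_j)(X_i')=\int_{\Omega_t}g_t\phi_j\,dP$. The Cauchy--Schwarz inequality now yields
\[
\Big|\sum_i(g\phi_j)(X_i)-\int_{\Omega_t}g_t\phi_j\,dP\Big|
\le\En^*\Big[\Gamma_j\big(\norm{g}_X^2+\norm{g}_{X'}^2\big)^{1/2}\Big]\le C\sqrt{t+1}\,\norm{g}_X .
\]
The third assertion follows from \eqref{eq:good}, because $(t+1)2^{-\rho t}\le C$.
\end{proof}

\subsection{Bounding the Rank}

For $t$ as in Lemma~\ref{lem:extract} and $j\ge0$, define
\[
F(t,j)=\int_{\Omega_t}g_t\phi_j\,dP .
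\]
This measures the mass that $g_t$ places within distance about $b_j$ of $x$. Lemma~\ref{lem:extract} and the Cauchy--Schwarz inequality give
\begin{align}
\label{eq:F}
|F(t,j)-1|\le C\sqrt{\eta_t}\quad(j\le t),\qquad\quad F(t,j)^2\le C\eta_t\,2^{(1-\rho)t}\,b_j^d\quad(j\ge0).
\end{align}

\begin{lemma}
\label{lem:rank}
Let $t_0,\ldots,t_m$ satisfy the conditions of Lemma~\ref{lem:extract}, and let $j_0,\ldots,j_m\ge0$. There is a singular matrix whose entries differ from those of $(F(t_k,j_l))_{k,l=0}^m$ by at most
\[
C\Big(2^{(1-\rho)\max_kt_k-\min_kt_k}\,\max_k\eta_{t_k}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\bigcap_k\Omega_{t_k}$. The $m+1$ functions $g_{t_k}\in\mathcal V$ are linearly dependent, so the matrix $\big(\int_\Omega g_{t_k}\phi_{j_l}\,dP\big)$ is singular. Its $(k,l)$ entry differs from $F(t_k,j_l)$ by at most $\big(P(\Omega^c)\int_{\Omega_{t_k}}g_{t_k}^2dP\big)^{1/2}$. Finally, $P(\Omega^c)\le8m(m+1)2^{-\min_kt_k}$.
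\end{proof}

If the $\eta_t$ are small, then \eqref{eq:F} makes the $m$ rows with $t=T,WT,\ldots,W^{m-1}T$ independent. To reach the sharp exponent we need one more row without widening the range of $t$. We find it at a sample size where mass moves from one scale to the next.

\begin{lemma}
\label{lem:count}
Let $m\ge2$ and $\rho=\rho_m$. For every integer $T$ with $2^T\ge16m$,
\[
\max_{T\le t\le W^mT}\eta_t(x)\ge c .
\]
\end{lemma}

\begin{proof}
Call the maximum $\eta$; we may assume it is finite. For real arguments, put $F(t,j)=F(\lfloor t\rfloor,\lfloor j\rfloor)$. By \eqref{eq:W}, we have $b_j^d=2^{-(1-\rho)j/W}$ and $(1-\rho)W^{m-1}=1$. So \eqref{eq:F} and Lemma~\ref{lem:rank} give the following, with $\delta=C\sqrt\eta$, for all real row indices in $[T,W^mT]$:
\begin{itemize}
\item[(a)] $|F(t,j)-1|\le\delta$ if $0\le j\le t$;
\item[(b)] $|F(t,j)|\le\delta$ if $j\ge W(t-1)$;
\item[(c)] any $m+1$ rows with indices in an interval $[t,W^{m-1}t]$, together with any $m+1$ columns, form a matrix that is entrywise within $\delta$ of a singular one.
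\end{itemize}
It suffices to bound $\delta$ from below, so assume $\delta<1/2$. By (b) and (a), $|F(T,WT)|<1/2<|F(\lfloor WT\rfloor,WT)|$. Hence there is an integer $s$ with $T\le s<s+1\le WT$ such that
\[
\lambda=F(s,WT)\quad\text{and}\quad\lambda'=F(s+1,WT)\qquad\text{satisfy}\qquad|\lambda|\le\tfrac12<|\lambda'| .
\]
Put $\alpha=F(WT,Ws)$. In the lists below, the terms with $W^2,\ldots,W^{m-1}$ are absent when $m=2$.

\emph{Case 1: $|\alpha|>1/2$.} Take
\[
\text{rows}\quad T,\ s+1,\ WT,\ W^2T,\ldots,W^{m-1}T;\qquad
\text{columns}\quad0,\ WT,\ Ws,\ W^2T,\ldots,W^{m-1}T .
\]
\emph{Case 2: $|\alpha|\le1/2$.} Take
\[
\text{rows}\quad s,\ WT,\ Ws,\ W^2s,\ldots,W^{m-1}s;\qquad
\text{columns}\quad0,\ WT,\ Ws,\ W^2s,\ldots,W^{m-1}s .
\]
In both cases there are $m+1$ rows, their indices lie in $[T,W^mT]$, and (c) applies. By (a) and (b), the resulting matrix is entrywise within $\delta$ of a matrix $A$ whose upper left $3\times3$ block is
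\[
\begin{pmatrix}1&0&0\\1&\lambda'&0\\1&1&\alpha\end{pmatrix}\ \text{in Case 1},\qquad
\begin{pmatrix}1&\lambda&0\\1&1&\alpha\\1&1&1\end{pmatrix}\ \text{in Case 2}.
\]
Outside this block, $A$ has ones on and below the diagonal and zeros above it.

In Case 1, $A$ is lower triangular, with ones below the diagonal and diagonal entries of modulus at least $1/2$. In Case 2, its entries have modulus at most $1$, and $\det A=(1-\lambda)(1-\alpha)\ge1/4$. By forward substitution and Cramer's rule, respectively, the norm of $A^{-1}$ is bounded in terms of $m$ alone. But $A$ is entrywise within $2\delta$ of a singular matrix, by (c). Hence $\delta\ge c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:many_lower}}

Let $m\ge2$ and $N=2^T$. The pointwise bound follows from Lemma~\ref{lem:count} and \eqref{eq:eta}. The lemma holds at every $x\in Q$ with the same constant, so
\[
\sum_{T\le t\le W^mT}\int_Q\eta_t(x)\,dx\ge c .
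\]
Some term of this sum is at least $c/(W^mT)\ge c/(W^mt)$. With \eqref{eq:eta}, this gives the integrated bound.

Let $m=1$, and suppose that $R_n(x)$ or $\bar R_n$ is $O(n^{-\varepsilon})$, where we may take $\varepsilon<1$. Choose $\rho=\varepsilon/2$. By \eqref{eq:eta}, in either case there is a point of $Q$ at which $\delta_t=\sqrt{\eta_t}+\sqrt{\eta_{t+1}}$ is summable over large $t$. Apply Lemma~\ref{lem:rank} to the rows $t,t+1$ and the columns $0,j$. Both entries of the first column are $1+O(\delta_t)$, and the rows of a singular $2\times2$ matrix are proportional. Thus, for all large $t$ and all $j$,
\[
1+|F(t+1,j)|\le(1+C\delta_t)\big(1+|F(t,j)|\big).
\]
Choose a large $T$ with $\prod_{t\ge T}(1+C\delta_t)\le5/4$. Then use \eqref{eq:F} to choose $j$ with $|F(T,j)|\le1/5$. It follows that $|F(t,j)|\le1/2$ for all $t\ge T$. But $F(t,j)\to1$ as $t\to\infty$ by \eqref{eq:F}, a contradiction. \qed

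\section{Discussion}

\citet{belkin2019} showed that a singular kernel can fit the data exactly while its bandwidth provides the optimal amount of smoothing. Our results show that no finite collection of kernels can fully replace that bandwidth, and they measure how close $m$ kernels come. The proof of Theorem~\ref{thm:many_lower} uses smoothness only to check that $f_\theta$ belongs to the class. It therefore also applies to the usual H\"older classes with $\beta>2$, where it rules out the minimax rate for moving least squares of any fixed degree with any fixed weight.

Gaussian noise is used only in Theorem~\ref{thm:many_lower}. Some condition on the noise is needed there: with binary responses, the design and one generic kernel sum determine every $Y_i$. Selecting a kernel by cross-validation reads the responses through more than $m$ sums, and is not covered by that theorem. Finally, the kernels \eqref{eq:kernels} depend on $\beta$. We do not know the best trade-off that $m$ kernels can achieve across several smoothness levels at once.

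\end{document}
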